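# Urban Air Mobility Throughput without Symmetry: An Integer Power Law in the Fleet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The throughput of an on-demand Urban Air Mobility (UAM) network is limited by both its airspace and its fleet. Pooladsanj, Savla, and Ioannou showed that their VertiSync policy maximizes throughput when the network is symmetric and the fleet is large. We remove both hypotheses in their slot model, which has strongly connected routes, deterministic flights, identical aircraft, and ample parking. When run with the shortest feasible planning horizon, VertiSync maximizes throughput, up to boundary demands, for every fleet size $A$. We then determine the order of the throughput lost relative to an unlimited fleet. For each fixed network and demand vector, this loss is either zero for all large $A$ or $\Theta(A^{-k})$ for a positive integer $k$. We characterize the two cases and show that every $k$ occurs. We also give an explicit sufficient fleet size, and an $O(1/A)$ bound on the loss whose leading numerical constant is optimal.

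## I. Introduction

An on-demand UAM service must keep its aircraft separated while returning empty aircraft to the places where passengers need them. These two tasks interact. A traffic pattern that uses the airspace well may drain some vertiports, and changing the pattern may require the airspace to be cleared. Additional aircraft therefore help even when they cannot all be airborne, because they let each pattern run longer. This paper quantifies that effect.

Pooladsanj, Savla, and Ioannou [1] introduced the model used here and the VertiSync policy. Their main theorem requires a large fleet and a symmetry assumption: every traffic pattern can be flown simultaneously with its reverse. Their subsequent paper [2], the work closest to ours, gives an inner estimate of the throughput for large fleets under a weaker reversibility assumption. Its optimality conclusion still requires symmetry. For ground fleets, rebalancing has been studied at the flow level [3], and maximum-stability dispatch policies are available [4]. Optimality gaps that decay with the fleet size are known for closed networks with lost demand [5]. These ground models have no separation constraints.

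Two general lines of work are also relevant. Batching yields maximum throughput in constrained queueing systems [6], and capacity regions are known when service is governed by a finite controlled Markov chain [7]. Our first theorem is in this spirit. Such results treat one fixed system, however, and do not say how its capacity changes with the fleet. In verification, Zuleger [8] proved that the longest run of a vector addition system with states, started with counters at most $N$, has length either $\Theta(N^k)$ for an integer $k$ or at least exponential. That theorem suggested our power law, which concerns a long-run multi-class throughput and has a different proof.

The contributions are:

1. Throughput optimality of shortest-horizon VertiSync, up to boundary demands, for every fleet size and without symmetry or reversibility (Theorem 1).
2. Explicit bounds on the loss caused by a finite fleet (Theorem 2), and a necessary and sufficient replacement for the symmetry assumption (Corollary 2).
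3. Our main result: the loss is eventually zero or is $\Theta(A^{-k})$ for an integer $k\ge1$, with an exact criterion separating the two cases (Theorem 3).
4. Networks that realize every exponent $k$, and networks showing that the leading constant in Theorem 2 cannot be lowered (Theorem 4).

Section II sets up the model, Section III states the general results, and Section IV presents the extremal networks. Section V concludes. All proofs of theorems are in the appendices.

## II. Problem Formulation

### A. Network Structure

There are $V\ge2$ vertiports and $P$ routes, with at most one route for each ordered pair of distinct vertiports. The routes form a strongly connected digraph on the vertiports. Vertiport $v$ has $N_v\ge1$ vertipads and can park the whole fleet.

Time is discrete. An aircraft that takes off on route $p=(o_p,d_p)$ at step $t$ occupies the $j$-th airborne slot of $p$ at step $t+j$, for $1\le j<T_p$, and lands at step $t+T_p$. Routes may share slots. As in [1], each vertiport has one outgoing and one incoming link. Thus routes with a common origin share their first airborne slot, and routes with a common destination share their last.

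Let $B$ be the $V\times P$ matrix whose column $p$ has $+1$ in row $d_p$, $-1$ in row $o_p$, and zeros elsewhere. A vector $f\in\mathbb R_+^P$ is *balanced* if $Bf=0$. Vector inequalities are componentwise, and $|\cdot|$ is the $\ell_1$ norm.

### B. Operational Constraints

A *timetable* is a finite or infinite sequence of takeoff vectors $u(t)\in\{0,1\}^P$. Let the integer $k_\tau\ge1$ be the vertipad separation. Following [1], a timetable is *safe* if:

- no airborne slot ever holds two aircraft;
- each vertiport $v$ has at most $N_v$ takeoffs in any $k_\tau$ consecutive steps;
- the takeoffs from $v$ in any step, plus the landings at $v$ in the preceding $k_\tau-1$ steps, number at most $N_v$.

Deleting takeoffs preserves safety, and a safe timetable has at most one takeoff per vertiport per step. Fix a *clearance time*: an integer $W\ge1$ such that a timetable is safe whenever each of its segments of at most $W+1$ steps is safe on its own. The value $\max_pT_p+k_\tau$ always qualifies.

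There are $A\ge1$ identical aircraft with battery capacity $E_{\max}$. A flight on route $p$ requires and consumes energy $E_p\le E_{\max}$. After landing, an aircraft needs $k_\tau$ steps of turnaround. It may then take off, or remain parked and gain energy $E_{\rm inc}>0$ per step. We adopt the convention that the last charging step may be partial, so that a battery can be filled exactly.

An aircraft is *ready* if it is parked, turned around, and fully charged. Unless it flies again, an aircraft is ready at most
$$C=\max_pT_p+k_\tau+\lceil E_{\max}/E_{\rm inc}\rceil$$
steps after a takeoff. A *schedule* is a safe timetable with a feasible assignment of aircraft to its flights. The word *network* refers to all of the data above except $A$.

### C. Demand and Performance Metric

Requests for route $p$ arrive as an i.i.d. Bernoulli process of rate $\lambda_p$, independently across routes. A takeoff on $p$ can serve one waiting request. Let $Q_p(t)$ be the number waiting at the start of step $t$. The initial condition is fixed but arbitrary.

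The network is *under-saturated* if $\limsup_t\mathbb E[Q_p(t)]<\infty$ for all $p$. We consider only policies that are safe by construction [1], meaning that their flights always form a schedule.

## III. Network-Wide Scheduling

### A. Shortest-Horizon VertiSync

In [1], VertiSync minimizes total flight time within a horizon that is only required to be a conservative bound on the cycle length. Minimizing flight time does not by itself make a cycle short, so we specify the horizon.

**Definition 1 (Shortest-horizon VertiSync).** Cycle $j$ begins at time $t_j$, with $t_1=0$. Its horizon $M_j$ is the least positive number of steps in which some schedule, starting from the current state, serves all of $Q(t_j)$. The planner executes any such schedule, for example one of least flight time, and serves only those requests. Then $t_{j+1}=t_j+M_j$.

This policy does not use $\lambda$.

### B. Throughput for an Arbitrary Fleet

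The system is *at rest* if all aircraft are ready and none has taken off in the last $W$ steps. A *tour* is a schedule that begins and ends at rest with all aircraft at a fixed home vertiport. For $q\in\mathbb R_+^P$, let $L_A(q)$ be the least length of a tour with at least $q_p$ takeoffs on each route $p$. Define the *load*
$$\rho_A(\lambda)=\lim_{t\to\infty}L_A(t\lambda)/t .$$
Appendix A shows that the limit exists and is positively homogeneous in $\lambda$.

**Theorem 1.** *Consider any network and any $A\ge1$.*

1. *If $\rho_A(\lambda)<1$, shortest-horizon VertiSync keeps the network under-saturated. Moreover, there are $c_1,c_2>0$ such that $\mathbb P(Q_p(t)>y)\le c_1e^{-c_2y}$ for all $p$, $t$, and $y\ge0$.*
2. *If any policy keeps the network under-saturated, then $\rho_A(\lambda)\le1$.*

*Proof.* See Appendix B.

Thus the maximum throughput in a direction $\lambda\ne0$ is $\lambda/\rho_A(\lambda)$. To evaluate it, we use the usual sliding-window graph $H$ of the safety constraints, which does not depend on $A$.

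The nodes of $H$ are the safe timetables of length $W$, and its edges are those of length $W+1$. An edge $e$ goes from its prefix $e^-$ to its suffix $e^+$, and is labeled by its last takeoff vector $u_e$. The safe timetables are exactly the label sequences of walks in $H$.

A *circulation* is a nonnegative edge vector $\phi$ with equal inflow and outflow at each node. Put $n(\phi)=\sum_e\phi_eu_e$, and call $\phi$ balanced if $n(\phi)$ is. Define
$$\rho_\infty(\lambda)=\min\{|\phi|:\ \phi\text{ is a circulation},\ n(\phi)\ge\lambda,\ Bn(\phi)=0\}.\tag{1}$$
Let $\Lambda(\lambda)$ be the least value of $|n(\phi)|$ among the minimizers. This is a total flight rate, including empty flights, and $\Lambda\le V\rho_\infty$. We omit the argument $\lambda$ when it is clear.

**Theorem 2.** *For every network and demand, $\rho_A\ge\rho_\infty$ for all $A$, and*
$$\rho_A\le\rho_\infty+\frac{(W+1)\Lambda}{\lfloor A/V\rfloor-C}\qquad\text{for }A\ge V(C+1).\tag{2}$$
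*There is also a constant $K_0$, depending only on the network, such that*
$$\rho_A\le\rho_\infty+\frac{VW\Lambda}{2(A-K_0)}\qquad\text{for }A>K_0.\tag{3}$$

*Proof.* See Appendix C.

Combining Theorem 1 with (2) gives a counterpart of [1, Theorem 1] without symmetry.

**Corollary 1.** *If $\rho_\infty<1$, shortest-horizon VertiSync keeps the network under-saturated whenever*
$$A\ \ge\ V(C+1)+\frac{V(W+1)\Lambda}{1-\rho_\infty}.$$
*If $\rho_\infty>1$, no policy does so with any fleet.*

We can also say exactly when rebalancing costs no throughput. Let
$$D=\{n(\phi):\ \phi\text{ is a circulation},\ |\phi|=1\}.$$
This polytope is the convex hull of the rates of all safe periodic timetables, which play the role of the service vectors of [1]. Let $D^\circ=\{\lambda\ge0:\lambda<f\text{ for some }f\in D\}$. A point of $D$ is *maximal* if no other point of $D$ dominates it.

**Corollary 2.** *Some finite fleet keeps the network under-saturated throughout $D^\circ$ if and only if every maximal vertex of $D$ is balanced. In that case shortest-horizon VertiSync does so for all large $A$.*

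*Proof.* See Appendix C.

The symmetry assumption of [1], imposed on the vertices of $D$, gives every maximal vertex equal rates on opposite routes. This is a special case of balance.

### C. Fundamental Limit Imposed by the Fleet

For a set $U$ of nodes of $H$, let $\phi(\partial U)$ be the total flow on edges leaving $U$. During one stay in $U$, the number of aircraft at or bound for a given vertiport changes by at most $A$. This motivates the constraints
$$\Big|\sum_{e:\,e^-\in U}\phi_e(Bu_e)_v\Big|\le a\,\phi(\partial U)\qquad\text{for all }U\text{ and }v.\tag{4}$$
For real $a\ge1$, let $r_a(\lambda)$ be the value of the linear program (1) with (4) added. The next theorem shows that these constraints capture the whole effect of the fleet, up to a constant factor in its size.

The *components* of a circulation are its restrictions to the connected components of its support.

**Theorem 3.** *For every network there is a constant $K$ such that*
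$$r_A(\lambda)\le\rho_A(\lambda)\le r_{A/K}(\lambda)\qquad\text{for all }\lambda\text{ and all }A\ge K.\tag{5}$$
*Furthermore, for each fixed $\lambda$:*

1. *If (1) has a minimizer all of whose components are balanced, then $\rho_A=\rho_\infty$ for all large $A$.*
2. *Otherwise, there is an integer $k\ge1$ such that $\rho_A-\rho_\infty=\Theta(A^{-k})$ as $A\to\infty$.*

*The exponent and the implied constants may depend on the network and on $\lambda$.*

*Proof.* See Appendix D.

For $\lambda\ne0$, the throughput loss $1/\rho_\infty-1/\rho_A$ has the same order as $\rho_A-\rho_\infty$. In particular, it cannot decay like $A^{-3/2}$, $A^{-2}\log A$, or $e^{-A}$.

## IV. Extremal Networks

**Example 1.** Take two vertiports with ample vertipads. Suppose that takeoffs in opposite directions conflict exactly when they are at most $W$ steps apart. Lemma 2 in Appendix E gives such a slot layout. Here $\rho_\infty=\Lambda=2\max_p\lambda_p$.

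At most $A$ successive flights can have the same direction, and each reversal costs $W$ idle steps. For $A\ge C$, shuttling the whole fleet back and forth in a fixed order meets this bound. Hence
$$\rho_A=\rho_\infty+W\Lambda/A .$$
The leading term of (3) is therefore attained for $V=2$. Although this network is reversible, no finite fleet reaches $\rho_\infty$ for a nonzero demand.

The next theorem shows that every exponent occurs, and that the factor $V/2$ in (3) is asymptotically optimal for large networks as well.

**Theorem 4.**

1. *For every $k\ge1$ there is a network with $2k+2$ vertiports, $W=1$, and demand on a single route, for which $\rho_A-\rho_\infty=\Theta(A^{-k})$.*
2. *For every $V\ge4$ and $W\ge2V$ there is a network with $V$ vertiports, clearance time $W$, and equal positive demand on all ordered pairs, for which*
$$\liminf_{A\to\infty}A(\rho_A-\rho_\infty)\ge\Big(1-\frac2V\Big)^2\,\frac{VW\Lambda}{2}.$$

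*Proof.* See Appendix E.

These networks are worst-case constructions with long routes and many crossings. They are not intended as models of a city.

## V. Conclusion

With the shortest horizon, VertiSync needs neither symmetry nor a large fleet to maximize throughput. The loss caused by a finite fleet is eventually zero or follows an integer power law, and every exponent is possible.

We have not decided stability at $\rho_A=1$, nor whether $A^k(\rho_A-\rho_\infty)$ always converges. We also make no claim of computational efficiency: $H$ can be exponentially large, and each cycle still requires solving an integer scheduling problem.

## Appendix A. Preliminaries

**Resetting the fleet.** Let $x_v(t)$ count the aircraft at or bound for $v$ at the start of step $t$. Then
$$x(t+1)=x(t)+Bu(t),\qquad x(t)\ge0,\qquad |x(t)|=A .$$
Any rest state can be reached from any state within $G_A=(AV+1)(C+W+1)$ steps. To do so, wait $C+W+1$ steps, and then move the aircraft one at a time along shortest paths, allowing $C+W+1$ steps per flight.

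A timetable that can be flown from some state can also be flown from the rest state with the same $x$. Indeed, each aircraft is then available no later and has no less energy. Consequently, if a schedule of length $t$ from any state has takeoff counts at least $q$, then
$$L_A(q)\le t+2G_A.\tag{6}$$

**Properties of the load.** The function $L_A$ is finite and monotone. It is subadditive because tours can be concatenated. By Fekete's lemma the limit $\rho_A$ exists, and it is monotone, subadditive, and positively homogeneous. We use these properties freely.

A tour traces a closed walk in $H$ through the all-idle node. Its edge counts form a balanced circulation $\phi$ with $|\phi|$ equal to the tour length. Thus (1) is feasible and $\rho_\infty\le\rho_A$.

**Flying a timetable.** The *stock* of an infinite timetable $u(1),u(2),\dots$ is $\sigma=\sum_v\sigma_v$, where
$$\sigma_v=\sup_{t\ge0}\Big(-\sum_{s=1}^t(Bu(s))_v\Big).$$
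Its *rate* is $\lim_t t^{-1}\sum_{s\le t}u(s)$, when this limit exists.

**Lemma 1.** *If a safe timetable has rate $f$ and stock $\sigma\le A-VC$, then $\rho_A(f)\le1$.*

*Proof.* Start at rest with at least $\sigma_v+C$ aircraft at each $v$, and launch only ready aircraft. Let $O_v(t)$ and $I_v(t)$ count the takeoffs from and toward $v$ through step $t$, with both equal to zero for $t\le0$. Since $v$ has at most one takeoff per step,
$$O_v(t)\le O_v(t-C)+C\le\sigma_v+C+I_v(t-C).$$
Every flight counted in $I_v(t-C)$ has supplied a ready aircraft at $v$ by step $t$. By induction, every takeoff finds a ready aircraft. For $0<\eta<1$ and large $t$, (6) now gives $L_A((1-\eta)tf)\le t+2G_A$. Divide by $t$, and let $t\to\infty$ and then $\eta\to0$. ∎

**Fair sequences.** We use a standard apportionment ordering. Given finitely many weights $\alpha_i>0$, sort the pairs $(i,j)$, $j=0,1,\dots$, by the key $j/\alpha_i$, and list their types $i$. Call the result a *fair sequence*. Suppose that a prefix contains $m_i$ items of type $i$, and that the next item has key $s$. Then
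$$0\le m_i-s\alpha_i\le1\quad\text{for all }i,\qquad m_i=s\alpha_i\quad\text{for the type of the next item}.\tag{7}$$
This holds because the prefix contains every item with key below $s$ and none with key above $s$.

## Appendix B. Proof of Theorem 1

**Part 1.** Choose $\epsilon>0$ and $\theta<1$ with $\rho_A(\lambda+\epsilon\mathbf1)<\theta$. Call an interval of $\ell$ steps *heavy* if some route $p$ receives more than $(\lambda_p+\epsilon)\ell$ requests in it. By Hoeffding's inequality, a fixed interval is heavy with probability at most $Pe^{-2\epsilon^2\ell}$.

The vector $Q(t_{j+1})$ counts the arrivals during cycle $j$, and
$$M_{j+1}\le G_A+L_A(Q(t_{j+1})).$$
Hence $M_{j+1}\le\beta M_j$ always, where $\beta=G_A+L_A(\mathbf1)$. There is also a constant $\ell_0\ge M_1$ such that $M_{j+1}\le\theta M_j$ whenever $M_j>\ell_0$ and cycle $j$ is not heavy.

Queues are deterministically bounded during the first cycle. Let $t$ lie in cycle $i\ge2$, and let $j<i$ be the last cycle that is heavy or has length at most $\ell_0$. Such a cycle exists because $M_1\le\ell_0$. Then
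$$t-t_j\le M_j+\dots+M_i\le\gamma M_j,\qquad \gamma=1+\frac{\beta}{1-\theta}.$$
Every request waiting at $t$ arrived at or after $t_{i-1}\ge t_j$, so $Q_p(t)\le\gamma M_j$.

Thus, for $y\ge\ell_0$, the event $Q_p(t)>\gamma y$ implies that a heavy interval of some length $\ell>y$ starts in the $\gamma\ell$ steps before $t$. A union bound over deterministic intervals gives
$$\mathbb P(Q_p(t)>\gamma y)\le\sum_{\ell>y}\gamma\ell Pe^{-2\epsilon^2\ell}.$$
This bound decays exponentially in $y$ and does not depend on $t$.

**Part 2.** Under-saturation implies that $Q(t)/t\to0$ in probability. Fix $0<\eta<1$. By the law of large numbers, for every large $t$ there is a realization in which the policy makes at least $(1-\eta)t\lambda_p$ takeoffs on every route $p$ within $t$ steps. By (6), $L_A((1-\eta)t\lambda)\le t+2G_A$. Hence $\rho_A(\lambda)\le1$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 2

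The lower bound was shown in Appendix A. Take a minimizer $\phi$ of (1) with $|n(\phi)|=\Lambda$. Decompose it into simple cycles $c$ of $H$, with weights $z_c\ge0$, lengths $\ell_c$, and takeoff counts $n_c$. Then
$$\sum_cz_c\ell_c=\rho_\infty,\qquad \sum_cz_cn_c=n(\phi).$$

We use two facts. First, safe timetables separated by $W$ idle steps can be concatenated safely in any order. Second, $B$ has rank $V-1$. Hence, for any finite list of count vectors $n_i$, the cone
$$\Big\{\alpha\ge0:\ \sum_i\alpha_iBn_i=0\Big\}\tag{8}$$
is generated by finitely many integer vectors, each with at most $V$ nonzero entries.

**Proof of (2).** Put $h=\lfloor A/V\rfloor-C\ge1$. Traverse cycle $c$ exactly $h$ times and list its takeoffs chronologically, breaking ties arbitrarily. Cut this list into $|n_c|$ groups of $h$ takeoffs. Turn each group into a *block*: its timetable from its first takeoff to its last, followed by $W$ idle steps. The lengths of these blocks sum to at most $h\ell_c+(W+1)|n_c|$.

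Give each block obtained from $c$ the weight $z_c/h$. Index all blocks by $i$, with weights $\bar\alpha_i$, counts $n_i$, and lengths $\ell_i$. Then
$$\sum_i\bar\alpha_in_i=n(\phi),\qquad \sum_i\bar\alpha_i\ell_i\le\rho_\infty+\frac{(W+1)\Lambda}{h}.$$
Since $\bar\alpha$ lies in (8), it suffices to prove that $\rho_A(\sum_i\alpha_in_i)\le\sum_i\alpha_i\ell_i$ for each generator $\alpha$.

Concatenate the blocks in the support of $\alpha$ according to a fair sequence with weights $\alpha_i$. The resulting timetable has rate $\sum_i\alpha_in_i/\sum_i\alpha_i\ell_i$. By (7) and (8), during a block of type $i_0$ the cumulative sum of $Bu$ equals
$$\sum_{i\ne i_0}\theta_iBn_i+Bn',\qquad 0\le\theta_i\le1,\quad 0\le n'\le n_{i_0}.$$
So $\sigma_v$ is at most the total number of takeoffs from $v$ in one copy of each block in the support. Summing over $v$ gives $\sigma\le Vh\le A-VC$, and Lemma 1 applies.

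**Proof of (3).** Apply (8) to the simple cycles themselves. For a generator $\alpha$, let $F=\sum_c\alpha_c|n_c|$. Generators with $F=0$ carry no flights and can be ignored. Let $F_{\max}$ be the largest $F$ over the generators, and put $K_0=VC+2F_{\max}$.

Order the vectors $b_c=\alpha_cBn_c$ in the support of $\alpha$, and let $S_0=0,S_1,\dots,S_m=0$ be their partial sums. Define the *deficit* of this order to be $\sum_v\max_j(-S_{j,v})$. The reverse order has partial sums $-S_{m-j}$. The two deficits therefore add up to
$$\sum_v\Big(\max_jS_{j,v}-\min_jS_{j,v}\Big)\le\frac12\sum_c|b_c|\le F,$$
because a closed path on the real line travels at least twice its range. Choose an order with deficit at most $F/2$.

In this order, fly $h\alpha_c$ laps of each cycle $c$, with $W$ idle steps after its last lap, and repeat forever. At the end of a lap, the cumulative sum of $Bu$ lies on a segment $[hS_{j-1},hS_j]$. Incomplete laps add at most $\sum_{c:\alpha_c>0}|n_c|\le F$ to the stock. Thus $\sigma\le(h/2+1)F$.

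For $A>K_0$, take
$$h=\lfloor2(A-VC)/F\rfloor-2\ \ge\ 2(A-K_0)/F\ >0 .$$
Lemma 1 gives
$$\rho_A\Big(\sum_c\alpha_cn_c\Big)\le\sum_c\alpha_c\ell_c+\frac{VW}{h}\le\sum_c\alpha_c\ell_c+\frac{VWF}{2(A-K_0)}.$$
The last expression is linear in $\alpha$. Writing $z$ as a nonnegative combination of generators proves (3). ∎

**Proof of Corollary 2.** Each vertex of $D$ is the rate of a simple cycle. If that cycle is balanced, repeating it has finite stock. So if all maximal vertices are balanced, Lemma 1 gives $\rho_A\le1$ at all of them for large $A$.

Every point of $D$ is dominated by a maximal point. A vertex that has positive weight in a convex representation of a maximal point is itself maximal. Hence $\rho_A\le1$ on $D$ and $\rho_A<1$ on $D^\circ$, and Theorem 1 applies.

Conversely, suppose that some fleet keeps the network under-saturated throughout $D^\circ$, and let $f$ be a maximal vertex. The convex set $D$ contains a strictly positive vector, obtained by flying the routes one at a time. So $(1-\eta)f\in D^\circ$ for $0<\eta<1$, and Theorem 1 gives $\rho_\infty(f)\le\rho_A(f)\le1$. Padding a minimizer of (1) with the all-idle loop yields a balanced $f'\in D$ with $f'\ge f$. Maximality forces $f'=f$. ∎

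## Appendix D. Proof of Theorem 3

**Step 1: Lower bound in (5).** Let $\phi$ be the circulation of a tour, and fix $U$ and $v$. If $\phi(\partial U)>0$, the steps with $e^-\in U$ form exactly $\phi(\partial U)$ intervals of the closed walk, viewed cyclically. On each interval, the sum of $(Bu_e)_v$ is a difference of two values of $x_v$, so its absolute value is at most $A$. If $\phi(\partial U)=0$, either all steps or none have $e^-\in U$, and the sum is zero.

Thus every tour satisfies (4) with $a=A$. Scaling gives $r_A(\lambda)\le L_A(t\lambda)/t$, and hence $r_A\le\rho_A$. The case $A=1$ also shows that the program defining $r_a$ is feasible for all $a\ge1$.

**Step 2: Turning a circulation into a timetable.** Let $\phi\ne0$ be a circulation satisfying (4) with $a\ge1$. We will show that
$$\rho_A(n(\phi))\le|\phi|\qquad\text{whenever }A\ge Ka,\tag{9}$$
which is the upper bound in (5).

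Each component of $\phi$ satisfies (4), as is seen by intersecting $U$ with the nodes of that component. By subadditivity, we may assume that the support of $\phi$ is connected, and hence strongly connected. We work within this support. Taking $U$ to be all its nodes shows that $\phi$ is balanced.

We use a stack walk and the potential argument of Holroyd and Propp [9]. At each node, list the outgoing edges in a fair sequence with weights $\phi_e$. Start at any node, and at each visit leave by the next edge in that node's list. Let $e_1,e_2,\dots$ be the resulting walk.

Let $b$ be any real edge function with $\sum_e\phi_eb_e=0$. The Markov chain with transition probabilities proportional to $\phi_e$ is irreducible, and its stationary distribution is proportional to the outflow of $\phi$. Its Poisson equation therefore has a solution $g$. That is,
$$\sum_{e:\,e^-=s}\phi_e\Delta_e=0\quad\text{for every node }s,\qquad \Delta_e:=b_e+g(e^+)-g(e^-).\tag{10}$$

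Let $m_e$ count the uses of $e$ in the first $t$ steps. By (7), for each node $s$ there is a number $\xi_s$ such that $m_e-\xi_s\phi_e\in[0,1]$ for all edges leaving $s$. Together with (10), this gives $|\sum_em_e\Delta_e|\le\sum_e|\Delta_e|$.

Let $H$ have $\nu$ nodes and $\mu$ edges, and put $\omega=\max g-\min g$. The terms involving $g$ telescope along the walk, so
$$\Big|\sum_{i=1}^tb_{e_i}\Big|\le\omega+\mu\big(\max_e|b_e|+\omega\big)\qquad\text{for all }t.\tag{11}$$
Applying (11) to $b_e=(u_e)_p-n(\phi)_p/|\phi|$ for each $p$ shows that the timetable of the walk has rate $n(\phi)/|\phi|$.

**Step 3: The cut constraints bound the stock.** Now take $b_e=(Bu_e)_v$, so that $|b_e|\le V$. Let $g_1>g_2$ be consecutive distinct values of $g$, and let $U=\{s:g(s)\ge g_1\}$. Summing (10) over $U$ and using flow conservation gives
$$
\begin{aligned}
\sum_{e:\,e^-\in U}\phi_eb_e
&=\sum_{e:\,e^-\in U}\phi_e\,g(e^-)-\sum_{e:\,e^-\in U}\phi_e\,g(e^+)\\
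&=\sum_{e:\,e^+\in U}\phi_e\,g(e^+)-\sum_{e:\,e^-\in U}\phi_e\,g(e^+)\\
&=\sum_{e\text{ enters }U}\phi_e\,g(e^+)-\sum_{e\text{ leaves }U}\phi_e\,g(e^+)\\
&\ge(g_1-g_2)\,\phi(\partial U).
\end{aligned}
$$
Strong connectivity gives $\phi(\partial U)>0$, so (4) yields $g_1-g_2\le a$. Hence $\omega\le\nu a$, however small the positive entries of $\phi$ are.

By (11), the stock is at most $V(\nu a+\mu V+\mu\nu a)$. Since $a\ge1$, Lemma 1 proves (9) with
$$K=V(\nu+\mu V+\mu\nu+C).$$

**Step 4: When the loss vanishes.** The criterion is a relative of the connectivity condition for zero-sum closed walks in [11]. Suppose that a minimizer $\phi$ of (1) has balanced components. If $\phi(\partial U)=0$, then $U$ meets the support in a union of components, and the left side of (4) is zero. The finitely many other constraints hold once $a$ is large. Thus $r_a=\rho_\infty$ for large $a$, and (5) proves part 1.

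Conversely, if $r_a=\rho_\infty$ for some $a$, then some minimizer of (1) satisfies (4). Its components are balanced, as noted in Step 2. So in the setting of part 2, $r_a>\rho_\infty$ for every $a\ge1$.

**Step 5: The exponent.** We use the standard argument of asymptotic linear programming [10]. Write the program for $r_a$ in standard form, deleting redundant equations and giving each inequality its own slack variable. The original equations do not involve $a$. The resulting matrix therefore has full row rank for every $a$, and its entries are affine in $a$. The program is feasible and bounded below, so it has an optimal basic solution.

There are finitely many candidate bases. Each has a determinant that is a polynomial in $a$. Unless that polynomial is identically zero, the basic solution and its objective value are rational functions of $a$. A real rational function has constant sign for all large $a$. Hence the set of feasible bases, and the order of their objective values, eventually stop changing. It follows that $r_a$ equals a single rational function for all large $a$.

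This function exceeds $\rho_\infty$ by Step 4. It tends to $\rho_\infty$ because $r_A\le\rho_A\to\rho_\infty$ by Theorem 2. Therefore
$$r_a-\rho_\infty=(c+o(1))\,a^{-k}$$
for some $c>0$ and some integer $k\ge1$. By (5),
$$(c+o(1))A^{-k}\le\rho_A-\rho_\infty\le(cK^k+o(1))A^{-k}.\qquad∎$$

## Appendix E. Proof of Theorem 4

A *conflict* $(p,q,\delta)$, with $p\ne q$ and $0\le\delta\le W$, forbids a takeoff on $q$ exactly $\delta$ steps after a takeoff on $p$.

**Lemma 2.** *For any finite list of conflicts, there is a slot layout with equal flight times whose airborne constraints forbid exactly the listed conflicts and simultaneous takeoffs with a common origin or destination.*

*Proof.* If there are $J$ conflicts, give every route the flight time $(J+1)(W+2)$. Identify first and last slots as Section II requires. For the $i$-th conflict $(p,q,\delta)$, identify slot $i(W+2)$ of $p$ with slot $i(W+2)-\delta$ of $q$. Different conflicts use disjoint ranges of positions, and none uses a first or last slot. Leave all other slots unshared. ∎

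### Part 1

Take vertiports $o$ and $d$, and two *depots* $i^+$ and $i^-$ at each level $i=1,\dots,k$. The routes are $(o,d)$ and, for each depot $v$, a *deposit* route $(d,v)$ and a *withdrawal* route $(v,o)$. Set $k_\tau=1$ and $N_v=1$ for all $v$. Let $\lambda$ be the unit vector of route $(o,d)$. Use Lemma 2 to impose two rules:

- A deposit and a withdrawal may take off in the same step only if they involve the two different depots of one level.
- In the step after a deposit to $i^-$, a deposit may go only to $i^-$ or to a depot of level greater than $i$.

The clearance time is $W=1$. Each step has at most one deposit and at most one withdrawal. Call a step *full* if it has both, and label it by the depot of its deposit. A full step labeled $v$ raises $x_v$ by one, lowers the count of the other depot of that level by one, and leaves the remaining depots unchanged.

**Lower bound.** Let $S_i$ be the maximum number of consecutive full steps, in any schedule, whose labels all have level at most $i$. Set $S_0=0$.

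Within such a stretch, $i^-$ can be followed only by $i^-$. The level-$i$ labels therefore consist of at most $A$ copies of $i^+$ followed by at most $A$ copies of $i^-$. They divide the stretch into at most $2A+1$ stretches of lower levels. Hence
$$S_i+1\le(2A+1)(S_{i-1}+1),\qquad S_k+1\le(2A+1)^k .$$

Consider a tour of length $L$ with at least $t$ flights on $(o,d)$. By balance, it has at least $t$ deposits and $t$ withdrawals, so at most $2(L-t)$ of its steps are not full. Therefore
$$t\le L\le\big(2(L-t)+1\big)(2A+1)^k .$$
Taking shortest tours and letting $t\to\infty$ gives $\rho_A\ge1+\tfrac12(2A+1)^{-k}$.

**Upper bound.** For large $A$, put $h=\lfloor(A-VC)/k\rfloor$. Let $w_0$ be the empty word, and define
$$w_i=(w_{i-1}\,i^+)^h\,(i^-)^h,$$
where powers denote repetition. Fly full steps labeled by $w_k$, adding a flight on $(o,d)$ in each of them. Then idle for one step and repeat.

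Within $w_k$, each nonfinal $i^-$ is followed by $i^-$ or $(i+1)^+$, so this timetable is safe. Each $w_i$ returns every depot to its initial count. The cumulative change is zero at $o$ and $d$, lies in $[0,h]$ at $i^+$, and lies in $[-h,0]$ at $i^-$. The stock is therefore $kh$. Since $w_k$ has at least $h^k$ letters, Lemma 1 gives $\rho_A\le1+h^{-k}$.

By Theorem 2, $\rho_\infty=\lim_A\rho_A=1$. This proves part 1.

### Part 2

Let $m=V-1\ge3$. Take vertiports $0,1,\dots,m$ and a route for every ordered pair. Set $k_\tau=m$, $N_0=1$, and $N_i=m$ for $i\ge1$. For $i\ge1$, let *group $i$* consist of the $m$ routes into $i$. Apply Lemma 2 to these routes with the following rules:

- Takeoffs in different groups must be more than $W$ steps apart.
- If $(0,i)$ takes off at step $t$, then for $1\le\delta<m$ and $j\ge1$, route $(j,i)$ may take off at step $t+\delta$ only if $j\equiv i+\delta\pmod m$.

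Routes in one group share a destination, so each step has at most one group takeoff.

Give each remaining route $(i,0)$ the flight time $m$, with only its first and last slots shared. The vertipad constraints at $i\ge1$ follow from the airborne constraints. Those at vertiport $0$ involve takeoffs at most $2m-1$ steps apart. Hence $W$ is a clearance time.

Let $\lambda_p=1/m^2$ for every route. For each $i\ge1$, consider the timetable of period $m$ that flies $(0,i)$ and $(i,0)$ in step $0$, and flies $(j,i)$ in step $\delta=1,\dots,m-1$, where $j\in\{1,\dots,m\}$ and $j\equiv i+\delta\pmod m$. It obeys the rules above. It also meets the vertipad constraints at $0$, where all takeoffs and landings fall on multiples of $m$.

The average of these $m$ rates is $\lambda$, which is balanced. The total demand on group routes is one, and at most one group takeoff occurs per step. Thus
$$\rho_\infty=1,\qquad \Lambda=|\lambda|=\frac{m+1}{m}.$$

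Now consider a tour of length $L$ with takeoff counts at least $t\lambda$. At most $L-t$ of its steps lack a group takeoff. Divide the sequence of group takeoffs into *runs*, the maximal consecutive subsequences belonging to one group. If there are $R$ runs, then
$$W(R-1)\le L-t.\tag{12}$$

Each takeoff from vertiport $0$ opens a *frame* of $m$ steps. There are at least $t/m$ frames. They are disjoint because $N_0=1$, and they lie inside the tour because it ends with $W$ idle steps. Call a frame *complete* if each of its steps has a group takeoff. The number $J$ of complete frames satisfies
$$J\ge t/m-(L-t).\tag{13}$$
By the rules above, a complete frame opened by $(0,i)$ lies within a run of group $i$. It contains one flight $(j,i)$ for every $j\in\{1,\dots,m\}\setminus\{i\}$.

We finish with the sum-of-squares estimate familiar from inventory theory. Fix $j\ge1$, and remove from the tour the time spans of the runs of group $j$. On each remaining interval, $x_j$ is nonincreasing, since every route into $j$ belongs to group $j$. If such an interval contains $y$ complete frames, the values of $x_j$ at their starts are at least $y,y-1,\dots,1$. These values sum to at least $y^2/2$.

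Over all $j$, there are at most $R+m$ such intervals, and their values of $y$ sum to $(m-1)J$. At the start of any frame, $\sum_jx_j\le A$. By the Cauchy–Schwarz inequality,
$$AJ\ge\frac12\sum y^2\ge\frac{(m-1)^2J^2}{2(R+m)}.$$
Hence $2A(R+m)\ge(m-1)^2J$, which also holds when $J=0$.

Substitute (12) and (13), take shortest tours, divide by $t$, and let $t\to\infty$. With $\varepsilon_A=\rho_A-1$, this gives
$$\frac{2A\varepsilon_A}{W}\ge(m-1)^2\Big(\frac1m-\varepsilon_A\Big).$$
Theorem 2 gives $\varepsilon_A\to0$. Therefore
$$\liminf_{A\to\infty}A\varepsilon_A\ge\frac{W(m-1)^2}{2m}=\Big(1-\frac2V\Big)^2\frac{VW\Lambda}{2}.\qquad∎$$
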